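\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\renewcommand{\phi}{\varphi}
\newcommand{\atm}{\mathit{Atm}_0}
\newcommand{\val}{\mathit{Val}}
\newcommand{\I}{\mathtt{I}}
\newcommand{\F}{\mathtt{F}}
\newcommand{\bI}{\Box_{\I}}
\newcommand{\dI}{\Diamond_{\I}}
\newcommand{\bF}{\Box_{\F}}
\newcommand{\dF}{\Diamond_{\F}}
\newcommand{\acc}{\mathsf{t}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\tab}{\mathcal{T}}
\newcommand{\wplc}{\mathsf{WPLC}}
\newcommand{\cn}[2]{\mathsf{cn}_{#1,#2}}
\newcommand{\Dom}{\mathsf{Dom}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Funct}{\mathbf{Funct}^{\omega}}
\newcommand{\Ident}{\mathbf{Ident}^{\omega}}
\newcommand{\ext}[1]{\|#1\|}

\begin{document}
\title{Strong Completeness and Its Limits for the Logic of ``Black Box''
Classifiers with Infinitely Many Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
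\titlerunning{Strong Completeness and Its Limits for ``Black Box'' Classifiers}
\institute{}
\maketitle

\begin{abstract}
Liu and Lorini represent a black box classifier by a set of functions and
describe it in a product modal logic. With countably infinitely many
features, their functionality axiom would be infinitely long. They omit it
and obtain a decidable and weakly complete logic, $\wplc$. We determine how
far this result extends to infinite sets of premises, for any finite set of
at least two output values. $\wplc$ is strongly complete for the formulas
over a given set of features exactly when that set leaves out infinitely many
features. Two infinitary rules give strong completeness for the whole
language. They cannot be replaced by rule schemata of bounded modal depth
with finitely many metavariables each. Consequence from recursively
enumerable sets is $\Pi^1_1$-complete, and it is undecidable already when the
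premises assert one fixed formula of every feature. If classifiers must be
defined on all feature vectors, then no countable set of rules is sound and
strongly complete. In that setting there is a formula whose assertion of
every feature is satisfiable if and only if the continuum hypothesis holds.
\end{abstract}

\section{Introduction}

Logical accounts of classifier explanation rest on the fact that a classifier
is a function: inputs that agree on every feature receive the same output.
Liu and Lorini describe a known classifier, or white box, by an S5 modality
$\bI$ ranging over inputs \cite{LL23}. In \cite{LL22} they describe a black
box by adding a modality $\bF$, which ranges over the classifiers that an
agent considers possible. For finitely many features they express
functionality by an axiom that lists all features. For countably infinitely
many they omit this axiom, and show that the remaining logic $\wplc$ is
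decidable and proves every valid formula. The omission is harmless because a
formula leaves infinitely many features unused, and these can keep the inputs
apart.

An agent's knowledge need not fit into one formula, however. She may know
something about \emph{every} feature; two axioms of $\wplc$ are themselves of
this kind. Then no feature is left unused. For instance, if each feature is
constant across the inputs, then so is the output, although no finite part of
this premise implies it. We ask what has to be added to $\wplc$ to capture
all such inferences, that is, to make it \emph{strongly} complete.

Our starting point is that infinitely many premises can say that two inputs
are \emph{identical}. In a white box, the two inputs are one modal step
apart. In a black box, the only definable link between them may be a long
chain of classifiers, as in Figure~\ref{fig:chain}. This makes the black box
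logic much stronger. For countably infinitely many features and at least two
output values, we prove the following.
\begin{itemize}
\item[-] $\wplc$ is strongly complete for the formulas over a set $A$ of
features if and only if infinitely many features lie outside $A$
(Theorem~\ref{th:threshold}).
\item[-] Two infinitary rules make it strongly complete for all formulas
(Theorem~\ref{th:complete}). One of them follows chains of arbitrary length,
and this is unavoidable: no family of sound rule schemata of bounded modal
depth, each with finitely many metavariables, is enough
(Theorem~\ref{th:depth}).
\item[-] Consequence from recursively enumerable sets is $\Pi^1_1$-complete
(Theorem~\ref{th:pi}). One fixed formula, asserted of every feature, already
has an undecidable set of consequences (Theorem~\ref{th:schema}).
\item[-] For classifiers defined on all feature vectors, no countable set of
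rules is sound and strongly complete (Theorem~\ref{th:nocalc}). For these
classifiers, the satisfiability of one explicit formula, asserted of every
feature, is equivalent to the continuum hypothesis (Theorem~\ref{th:ch}).
\end{itemize}

\begin{figure}[t]
\centering
$\begin{array}{c|ccc}
 & \ c_1\ & \ c_2\ & \ c_3\ \\ \hline
s_0\ & 1&0&0\\
s_1\ & 1&1&0\\
s_2\ & 0&1&1\\
s_3\ & 0&0&1
\end{array}$
\caption{Three classifiers link the input $s_0$ to the input $s_3$. If a
formula can follow the chain, it can compare the two ends on any one feature.
Agreement on every feature would force $s_0=s_3$, which these outputs rule
out.}
\label{fig:chain}
\end{figure}

The closest earlier work is \cite{LL22,LL23}; we know of no earlier study of
strong completeness for the black box logic. We borrow several tools. Rules
applied inside modal contexts are standard in infinitary modal logic
\cite{Goldblatt,Segerberg}, and the use of Baire category in completeness
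proofs goes back to Rasiowa and Sikorski \cite{RS}. These methods produce
theories that obey the rules one at a time. The additional task here is to
keep different theories from making conflicting claims about one feature
vector. Theorem~\ref{th:depth} uses a locality argument in the style of Hanf
\cite{Hanf}, and is related in spirit to the failure of the omitting types
theorem in finite-variable logics \cite{ANS}. Failures of strong completeness
over the Cantor space, for topological modalities, appear in \cite{GH}.
Set-theoretic phenomena are known for modal consequence over frames, where
one quantifies over valuations \cite{Thomason}, and in learning theory
\cite{BenDavid}. The form of the continuum hypothesis that we encode is due
to Sierpi\'nski \cite{Sierpinski}.

Section~2 recalls the language and its models. Section~3 gives the axiomatics
and the lower bounds for the semantics of \cite{LL22}. Section~4 treats
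classifiers defined on all feature vectors, and Section~5 adds the dynamic
operators.

\section{Language and Semantics}

We follow \cite{LL22}. Unless stated otherwise, the set $\atm$ of features is
countably infinite. The set $\val$ of output values is finite and contains
$0$ and $1$. The language $\lang$ is given by
\[
\phi ::= p \mid \acc(x) \mid \neg\phi \mid \phi\wedge\phi \mid \bI\phi \mid
\bF\phi \qquad (p\in\atm,\ x\in\val).
\]
The duals of the boxes are $\dI$ and $\dF$. We abbreviate $\acc(1)$ to
$\acc$, and say that a classifier \emph{accepts} the inputs that it maps to
$1$. A \emph{literal} is a feature or a negated feature. A \emph{white box
formula} is one without $\bF$. For finite $X\subseteq Y\subseteq\atm$, put
$\cn{X}{Y}=\bigwedge_{p\in X}p\wedge\bigwedge_{p\in Y\setminus X}\neg p$.
Subsets of $\atm$ are also called \emph{vectors}.

\begin{definition}[\cite{LL22}]
A multi-classifier model (MCM) is a pair $\Gamma=(S,\Phi)$ with
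$S\subseteq 2^{\atm}$ and $\Phi\subseteq\val^S$. Its points are the pairs
$(s,f)\in S\times\Phi$. The Boolean connectives have their usual meaning, and
\begin{align*}
(\Gamma,s,f)\models p &\iff p\in s,\\
(\Gamma,s,f)\models \acc(x) &\iff f(s)=x,\\
(\Gamma,s,f)\models \bI\phi &\iff (\Gamma,s',f)\models\phi\text{ for all }s'\in S,\\
(\Gamma,s,f)\models \bF\phi &\iff (\Gamma,s,f')\models\phi\text{ for all }f'\in\Phi.
\end{align*}
\end{definition}

A \emph{model} of $\Sigma\subseteq\lang$ is an MCM with a point at which all
of $\Sigma$ is true. We write $\Sigma\models\phi$ if $\Sigma\cup\{\neg\phi\}$
has no model. Two abbreviations will be used throughout.

\begin{definition}[Paths]
A path is a finite word whose letters are $\I$, $\F$ and tests $\chi?$ with
$\chi\in\lang$. Writing $\varepsilon$ for the empty path, we put
\[
\Box_\varepsilon\phi=\phi,\quad
\Box_{\I\rho}\phi=\bI\Box_\rho\phi,\quad
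\Box_{\F\rho}\phi=\bF\Box_\rho\phi,\quad
\Box_{\chi?\rho}\phi=\chi\to\Box_\rho\phi,
\]
and $\Diamond_\rho\phi=\neg\Box_\rho\neg\phi$.
\end{definition}

The \emph{$\rho$-successors} of a point are found by reading $\rho$ from left
to right. The letter $\I$ allows a change of input, $\F$ allows a change of
classifier, and $\chi?$ requires $\chi$ at the current point. Thus
$\Box_\rho\phi$ says that $\phi$ holds at every $\rho$-successor.

\begin{definition}[Feature schemata]
A feature schema is a formula $\theta(p)$ with one placeholder $p$ for a
feature. It may also mention particular features. We put
$\theta^\forall=\{\theta(q):q\in\atm\}$.
\end{definition}

\section{Axiomatics and Complexity}

The logic $\wplc$ of \cite{LL22} extends classical propositional logic by the
S5 axioms and necessitation for both boxes, and by the axioms
\begin{gather*}
\bF\bI\phi\leftrightarrow\bI\bF\phi,\qquad
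p\to\bF p,\qquad \neg p\to\bF\neg p,\\
\textstyle\bigvee_{x\in\val}\acc(x),\qquad
\acc(x)\to\neg\acc(y)\quad(x\neq y).
\end{gather*}

A \emph{rule} is a pair $(\Delta,\delta)$ with
$\Delta\cup\{\delta\}\subseteq\lang$, where $\Delta$ may be empty or
infinite. A \emph{calculus} is a set of rules. It \emph{derives} $\phi$ from
$\Sigma$ if $\phi$ belongs to the least superset of $\Sigma$ closed under its
rules. It is \emph{sound} if this implies $\Sigma\models\phi$, and
\emph{strongly complete} if the converse holds. As a calculus, $\wplc$
consists of its theorems and the instances of modus ponens. In particular,
necessitation is not applied to premises.

\subsection{Alternative Table Semantics}

It helps to have structures in which different inputs may share a vector.

\begin{definition}
A table has a nonempty set of rows and a nonempty set of columns. Each row
carries a vector, and each pair $(s,c)$ of a row and a column carries a label
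in $\val$. At the point $(s,c)$, features are evaluated by the vector of $s$,
and the atoms $\acc(x)$ by the label. The box $\bI$ ranges over rows and
$\bF$ over columns.
\end{definition}

Every MCM is a table. Conversely, a table whose rows have pairwise distinct
vectors yields an MCM: read each column as a function on these vectors. Equal
columns are merged, which changes no truth value.

$\wplc$ is sound for tables. We use two further facts: every
$\wplc$-consistent formula is true at a point of some table, and the set of
theorems of $\wplc$ is decidable
\cite[Corollary~2 and Theorem~7]{LL22}.\footnote{Both also follow from the
decidability of S5$^2$ and its completeness for products of two universal
frames \cite{GKWZ}. One conjoins to the given formula the finitely many
relevant axioms on features and outputs, prefixed by $\bI\bF$.}

\subsection{Finitary Case}

We first locate the exact reach of $\wplc$. Let $\lang(A)$ be the set of
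formulas whose features lie in $A\subseteq\atm$.

\begin{theorem}\label{th:threshold}
$\wplc$ is strongly complete for premises and conclusions in $\lang(A)$ if
and only if $\atm\setminus A$ is infinite.
\end{theorem}
\begin{proof}
Let $\atm\setminus A$ be infinite and let $\Sigma\subseteq\lang(A)$ be
consistent. Each finite subset of $\Sigma$ holds at a point of a table.
Tables are two-sorted first-order structures, so by compactness and the
L\"owenheim--Skolem theorem $\Sigma$ holds at a point of a countable table.
Restrict every vector to $A$, and then add to each row a feature outside $A$
that is given to no other row. The result is a model of $\Sigma$.

Now let $\atm\setminus A$ be finite. Choose distinct $q,m_0,m_1,\ldots\in A$
and put $\psi_n=\dF(\acc\wedge\dI(\acc\wedge m_n))$. The truth of $\psi_n$
depends only on the input. Let
\[
\Sigma=\{\bI(q\to\neg p):p\in A\setminus\{q\}\}\cup
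\{\dI(q\wedge\psi_n\wedge\textstyle\bigwedge_{i<n}\neg\psi_i):n\in\mathbb N\}.
\]
A model would need infinitely many inputs $s$ with $s\cap A=\{q\}$, but only
finitely many exist. Yet $\Sigma$ is consistent, since it holds in the
following table. For each $n$ there are a row with vector $\{q\}$, a row with
vector $\{m_n\}$, and a column that labels these two rows $1$ and all other
rows $0$.\qed
\end{proof}

\subsection{Infinitary Case}

\begin{definition}[Logic $\wplc^\omega$]
The calculus $\wplc^\omega$ extends $\wplc$ by all instances of the two rules
in Table~\ref{tab:rules}.
\end{definition}

\begin{table}[ht]
\begin{gather*}
\frac{\{\,\Box_\sigma(\ell\to\bI(\chi\to\ell)) : \ell\text{ a literal}\,\}}
     {\Box_\sigma(\dI\chi\to\chi)}\tag{$\Funct$}\\[2mm]
\frac{\{\,\Box_\sigma(\Diamond_\rho\ell\to\Box_\tau\ell) : \ell\text{ a literal}\,\}}
     {\Box_\sigma(\Diamond_\rho\bF\phi\to\Box_\tau\phi)}\tag{$\Ident$}
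\end{gather*}
\caption{Infinitary rules, for paths $\sigma,\rho,\tau$ and formulas $\chi,\phi$}
\label{tab:rules}
\end{table}

There are countably many instances. To see that they are sound, consider a
$\sigma$-successor $(s,f)$. The premises of $\Funct$ say that $\chi$ can hold
at $(s',f)$ only if $s'=s$. The premises of $\Ident$ say that any
$\rho$-successor and any $\tau$-successor of $(s,f)$ have the same input. In
both cases the conclusion follows.

For completeness, let $Z$ be the set of maximal $\wplc$-consistent sets. It
is a compact Hausdorff space with the clopen basis
$\ext\chi=\{w\in Z:\chi\in w\}$. By Baire's theorem, a comeagre subset of a
closed subspace of $Z$ is dense in that subspace. The vector of $w$ is
$\pi(w)=w\cap\atm$. For $J\in\{\I,\F\}$, write $w\sim_J v$ if
$\{\psi:\Box_J\psi\in w\}\subseteq v$. The usual canonical model arguments
\cite{BRV} give the following facts.
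\begin{itemize}
\item[-] Both relations are equivalences, and their classes are closed. The
map $\pi$ is constant on each $\F$-class.
\item[-] $\Box_\rho\phi\in w$ if and only if $\phi$ belongs to all
$\rho$-successors of $w$, where tests are evaluated by membership.
\item[-] The two relations commute. Hence, if $u$ and $w$ are connected by a
finite sequence of steps, the $\F$-class of $u$ meets the $\I$-class of $w$.
\end{itemize}
Call $w\in Z$ \emph{good} if it is closed under the rules of $\wplc^\omega$.

\begin{lemma}\label{lem:good}
Let $\Theta\subseteq\lang$ be closed under the rules of $\wplc^\omega$. Then
the good members of $N=\{v\in Z:\Theta\subseteq v\}$ are comeagre in $N$. In
particular, the good members of either class of a good $w$ are comeagre in
that class.
\end{lemma}
\begin{proof}
Let $(\Delta,\delta)$ be an instance of an infinitary rule, with outer path
$\sigma$. The set of $v\in N$ with $\Delta\subseteq v$ and $\delta\notin v$
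is closed. Suppose that it includes a nonempty set $N\cap\ext\eta$. For each
$\psi\in\Delta$, the formula $\eta\to\psi$ belongs to all members of $N$, and
hence to $\Theta$. The instance with outer path $\eta?\sigma$ gives
$\eta\to\delta\in\Theta$, a contradiction. So each of the countably many
instances fails only on a nowhere dense set.

For the last claim take $\Theta=\{\psi:\Box_J\psi\in w\}$. It contains the
theorems and is closed under modus ponens. It is closed under the instances
with outer path $\sigma$ because $w$ is closed under those with outer path
$J\sigma$.\qed
\end{proof}

Two good sets with the same vector may disagree on a formula $\bF\phi$. They
cannot then be used in the same MCM. We must also anticipate such conflicts,
since a good set can force the presence of a vector many steps away.

Say that $w$ \emph{names} $u\in Z$ \emph{via} $\rho$ if $u$ is a
$\rho$-successor of $w$ and all $\rho$-successors of $w$ have the vector
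$\pi(u)$. Every $w$ names itself via $\varepsilon$. As there are countably
many paths, the sets named by $w$ have only countably many vectors. A family
$P$ of good sets is \emph{coherent} if $u\sim_\F u'$ whenever
$\pi(u)=\pi(u')$ and each of $u,u'$ is named by some member of $P$.

\begin{lemma}\label{lem:coherent}
\textup{(i)} If $w$ is good, then $\{w\}$ is coherent.
\textup{(ii)} Let $P$ be countable and coherent, and let $N$ be the $J$-class
of some $w\in P$. Then $P\cup\{v\}$ is coherent for all $v$ in a comeagre
subset of $N$.
\end{lemma}
\begin{proof}
(i) Let $w$ name $u$ via $\rho$ and $u'$ via $\tau$, with $\pi(u)=\pi(u')$.
If a literal $\ell$ is true in this vector, then $\Box_\tau\ell\in w$.
Otherwise $\Diamond_\rho\ell\notin w$. So $w$ contains the premises of
$\Ident$ for $\sigma=\varepsilon$. If $\bF\phi\in u$, then
$\Diamond_\rho\bF\phi\in w$, hence $\Box_\tau\phi\in w$ and $\phi\in u'$.
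Thus $u\sim_\F u'$.

(ii) Let $V$ be the countable set of vectors of the sets named by members of
$P$. For $a\in V$ and a path $\rho$, let $C(a,\rho)$ consist of those
$v\in N$ that contain $\Diamond_\rho\top$ and contain $\Box_\rho\ell$ for
every literal $\ell$ true in $a$. This set is closed, so its boundary
relative to $N$ is nowhere dense in $N$. By Lemma~\ref{lem:good}, the good
$v\in N$ that avoid all these boundaries form a comeagre set. Fix such a $v$.

Suppose that $v$ names $u$ via $\rho$ and that $a=\pi(u)\in V$. Then $v$
belongs to $C(a,\rho)$, and so to its interior. Choose $\chi\in v$ with
$N\cap\ext\chi\subseteq C(a,\rho)$. Every $(J\,\chi?\,\rho)$-successor of $w$
has the vector $a$, and $u$ is one of them. Hence $w$ already names $u$.

Consider now two sets with the same vector, each named by a member of
$P\cup\{v\}$. If the vector is in $V$, both are named by members of $P$, and
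the coherence of $P$ applies. Otherwise both are named by $v$, and (i)
applies.\qed
\end{proof}

The next lemma selects the inputs that serve as witnesses for one classifier.

\begin{lemma}\label{lem:column}
Let $w$ be good, let $N$ be its $\I$-class, and let $G\subseteq N$ be a
family of good sets that is dense in $N$ and contains $w$. Then there is a
family $Q\subseteq G$, dense in $N$ and containing $w$, on which $\pi$ is
injective.
\end{lemma}
\begin{proof}
Start with $Q=\{w\}$ and treat in turn the formulas $\chi$ with
$N\cap\ext\chi\neq\emptyset$. If a member of the current finite family $Q$
contains $\chi$, do nothing. Otherwise consider, for $u\in Q$, the closed set
\[
K_u=\{v\in N\cap\ext\chi:\pi(v)=\pi(u)\}.
\]
Suppose that $\emptyset\neq N\cap\ext\eta\subseteq K_u$. Then $u$ contains
$\dI\eta$ and all formulas $\ell\to\bI(\eta\to\ell)$. By $\Funct$ it contains
$\eta$. So $u\in K_u$ and $\chi\in u$, a contradiction. Each $K_u$ is
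therefore nowhere dense in $N$. It follows that
$(N\cap\ext\chi)\setminus\bigcup_{u\in Q}K_u$ is nonempty and open in $N$. It
contains a member of $G$, which we add to $Q$. The union of all stages is as
required.\qed
\end{proof}

\begin{theorem}\label{th:complete}
$\wplc^\omega$ is sound and strongly complete relative to the class of all
MCMs.
\end{theorem}
\begin{proof}
Soundness was shown above. Suppose that $\phi$ is not derivable from
$\Sigma$. Apply Lemma~\ref{lem:good} to the set of formulas derivable from
$\Sigma$. It gives a good $w_0\supseteq\Sigma\cup\{\neg\phi\}$.

We build an increasing sequence of finite coherent families, starting with
$\{w_0\}$. A task consists of a set $w$ already chosen, one of its two
classes $N$, and a formula $\chi$ with $N\cap\ext\chi\neq\emptyset$. By
Lemma~\ref{lem:coherent} we can add a member of $N\cap\ext\chi$ and remain
coherent. Schedule the countably many tasks so that each is treated, and let
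$P$ be the union. Then $P$ is coherent, all its members are connected to
$w_0$, and $P\cap N$ is dense in $N$ for each class $N$ of a member of $P$.

Put $S=\pi(P)$. By coherence, the members of $P$ with vector $s\in S$ lie in
a single $\F$-class $E_s$. For $w\in P$ with $\I$-class $N$, take $Q$ from
Lemma~\ref{lem:column} with $G=P\cap N$. Define $c_w:S\to N$ by
$c_w(\pi(v))=v$ for $v\in Q$. For the remaining $s$, let $c_w(s)$ be any
member of $E_s\cap N$, which is nonempty by commutation. Thus $c_w(s)\in E_s$
for all $s$, and $c_w(\pi(w))=w$.

Form the table with rows $S$, each carrying itself as its vector, and with
columns $P$. Label $(s,w)$ by the unique $x$ with $\acc(x)\in c_w(s)$. We
claim that
\[
\psi\text{ is true at }(s,w)\iff\psi\in c_w(s).
\]
The proof is by induction on $\psi$. Atoms and Boolean connectives are
immediate. For $\bI$, the family $\{c_w(s'):s'\in S\}$ is a dense subset of
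the $\I$-class of $c_w(s)$. So all its members contain a formula exactly when
all members of the class do. For $\bF$, the family $\{c_v(s):v\in P\}$ is
included in $E_s$ and includes $P\cap E_s$. It is therefore dense in the
$\F$-class of $c_w(s)$, and the same argument applies.

The rows have distinct vectors. Hence the table yields a model of
$\Sigma\cup\{\neg\phi\}$, at the point $(\pi(w_0),w_0)$.\qed
\end{proof}

\begin{remark}\label{rem:white}
For white box premises and conclusions, $\Ident$ is not needed.
Lemmas~\ref{lem:good} and~\ref{lem:column} hold for the calculus without it.
Apply the latter to $w_0$ and all good members of its $\I$-class. The outputs
recorded in $Q$ define one classifier on $\pi(Q)$, and the induction above
goes through for white box formulas.
\end{remark}

\subsection{Bounded-Depth Case}

Apart from its context $\sigma$, the rule $\Funct$ is one schema of modal
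depth one. The rule $\Ident$ has unbounded depth because of $\rho$ and
$\tau$. We now show that no choice of schemata avoids this.

\begin{definition}[Logic $\wplc_d$]
A rule schema is a pair $(\Delta,\delta)$ whose formulas may contain
metavariables from one finite list. Its instances $(\Delta',\delta')$ arise
by substituting $\lang$-formulas for the metavariables. It is sound if
$\Delta'\models\delta'$ for every instance. It has depth at most $d$ if all
its formulas have modal depth at most $d$, metavariables counting as atoms.
The calculus $\wplc_d$ extends $\wplc$ by all rules
\[
(\{\Box_\sigma\psi:\psi\in\Delta'\},\ \Box_\sigma\delta'),
\]
where $\sigma$ is a path and $(\Delta',\delta')$ is an instance of a sound
schema of depth at most $d$.
\end{definition}

This calculus has continuum many rules. A schema may have infinitely many
premises and mention all features. Neither $\sigma$ nor the substituted
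formulas are bounded in depth. Only the list of metavariables is kept finite,
since infinitely many of them could hide depth by abbreviating subformulas.

Fix $d$ and put $k=d+3$. Choose distinct features $m_0,\ldots,m_{k-1}$, and
let $B$ be the set of the other features. A \emph{chain} is given by a tuple
$(a_0,\ldots,a_k)$ of subsets of $B$. It has rows $s_0,\ldots,s_k$, where
$s_i$ has the vector $a_i\cup\{m_{i\bmod k}\}$. It has columns
$c_1,\ldots,c_k$, where $c_i$ gives the label $1$ to $s_{i-1}$ and $s_i$. Its
\emph{ends} are $s_0$ and $s_k$. For finite $X\subseteq B$, its
\emph{$X$-type} is $(a_0\cap X,\ldots,a_k\cap X)$.

A \emph{chain table} is a disjoint union of chains, with all remaining labels
$0$. We view it as a graph on rows and columns, in which label $1$ means
adjacency. The ends of a chain are at distance $2k$.

For $Y\subseteq B$, call a chain table \emph{$Y$-rich} if:
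\begin{itemize}
\item[-] each of its chains satisfies $a_0\cap Y=a_k\cap Y$; and
\item[-] for every finite $X\subseteq B$, every tuple $(b_0,\ldots,b_k)$ of
subsets of $X$ with $b_0\cap Y=b_k\cap Y$ is the $X$-type of infinitely many
chains.
\end{itemize}
The second condition amounts to countably many requirements. They can be met
by adding chains one at a time. Fixing finitely many features leaves
infinitely many choices for a vector, so each new chain can use new vectors.
For finite $Y$, all its vectors can be made distinct. For $Y=B$, they can be
made distinct except that the two ends agree.

Suppose that the vertices of two chain tables are coloured, with no colour
shared by a row and a column. The \emph{$e$-ball} of a vertex is the rooted
coloured graph of the vertices at distance at most $e$ from it. Two points,
each in either table, are \emph{$e$-similar} if they have the same label,
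their rows have isomorphic $e$-balls, and their columns have isomorphic
$e$-balls.

\begin{lemma}\label{lem:local}
Suppose that each $n$-ball of either table occurs, up to isomorphism, in
infinitely many chains of both tables. Suppose also that $0$-similar points
agree on all formulas in a set $\Xi$. Then, for $e\le n$, $e$-similar points
agree on all formulas built from $\Xi$ with Boolean connectives and at most
$e$ nested modalities.
\end{lemma}
\begin{proof}
We use induction on the formula; only the modal step needs an argument. Let
$(s,c)$ and $(s',c')$ be $(e+1)$-similar, and let $u$ be a row of the table
of $c$. If $u$ is adjacent to $c$, let $u'$ be its image under the
isomorphism between the $(e+1)$-balls of $c$ and $c'$. Otherwise choose a row
$u'$ with the same $e$-ball as $u$, in the table of $c'$ but outside the
chain of $c'$. In both cases $(u,c)$ and $(u',c')$ are $e$-similar. By
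symmetry this settles $\bI$. For $\bF$, exchange rows and columns.\qed
\end{proof}

\begin{theorem}\label{th:depth}
For every $d$ there is a feature schema $\theta$ such that $\theta^\forall$
has no model, but $\wplc_d$ does not derive $\bot$ from $\theta^\forall$. In
particular, $\wplc_d$ is not strongly complete.
\end{theorem}
\begin{proof}
Put $\rho_i=\F\ \acc?\ \I\ (\acc\wedge m_{i\bmod k})?$ and
$\rho=\rho_1\cdots\rho_k$. Let
\[
\theta(p)=(p\to\Box_\rho p)\wedge(\neg p\to\Box_\rho\neg p)\wedge
\Diamond_{\rho_1}\top\wedge\Diamond_\rho\neg\Diamond_{\rho_1}\top .
\]
In a model of $\theta^\forall$, every $\rho$-successor would have the actual
input. But the truth of $\Diamond_{\rho_1}\top$ depends only on the input, so
the last two conjuncts would conflict. Hence there is no model.

Fix a $B$-rich table $\tab$ in which two different rows share a vector only
if they are the ends of one chain. Let $w_0=(s_0,c_1)$ in one of its chains.
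Since $k\ge3$, the path $\rho_i$ leads from the row $s_{i-1}$ exactly to
$(s_i,c_i)$, and $\rho_1$ leads nowhere from $s_k$. So $\theta^\forall$ is
true at $w_0$. It suffices to show that the set of formulas true at $w_0$ is
closed under the rules of $\wplc_d$. For the rules of $\wplc$ this is clear.
For the others we proceed in three steps.

\smallskip\noindent\emph{Step 1: formulas over finitely many features.}
Let $Y\subseteq B$ be finite, and let $\tab'$ be $\tab$ or any $Y$-rich
table. The \emph{$Y$-colour} of a vertex consists of its position in its
chain and the $Y$-type of that chain. The same $Y$-types occur in $\tab$ and
$\tab'$, each infinitely often. The $Y$-colour of a vertex determines its
balls of all radii. Apply Lemma~\ref{lem:local} for every $n$, with $\Xi$
consisting of $Y$, the $m_i$ and the atoms $\acc(x)$. We obtain:
\begin{quote}
$(*)$ Points of $\tab$ or $\tab'$ that are $0$-similar for the $Y$-colouring
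agree on every formula in $\lang(Y\cup\{m_0,\ldots,m_{k-1}\})$.
\end{quote}

\noindent\emph{Step 2: choosing witnesses.}
Let $W$ be the set of points $(s,c)$ of $\tab$ such that $s$ and $c$ are
adjacent or lie in different chains. Then $w_0\in W$. Every true formula
$\dI\psi$ has a witness in $W$. Indeed, by $(*)$ with $Y$ large enough for
$\psi$, a witness row not adjacent to the current column can be replaced by a
row of the same colour in another chain. The same holds for $\dF\psi$. By
induction on $\sigma$, if $\Diamond_\sigma\psi$ holds at a point of $W$, then
$\psi$ holds at a $\sigma$-successor that lies in $W$.

Suppose now that a rule of $\wplc_d$ fails at $w_0$. Then there are a point
$(s,c)\in W$ and an instance $(\Delta',\delta')$ of a sound schema of depth
at most $d$ such that $\Delta'\cup\{\neg\delta'\}$ is true at $(s,c)$.

\smallskip\noindent\emph{Step 3: separating the ends.}
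Let $\Xi_0$ be the finite set of substituted formulas, and let $Y$ be the set
of their features in $B$. Take the one or two chains that contain $s$ and
$c$. Since $(s,c)\in W$ and $2d+1<2k$, each of them has an end outside the
$d$-balls of $s$ and $c$. Give that end a new vector, changing only features
in $B\setminus Y$. Then add chains to obtain a $Y$-rich table $\tab'$ with
pairwise distinct vectors.

Let $\psi\in\Delta'\cup\{\neg\delta'\}$. Choose a finite $X$ with
$Y\subseteq X\subseteq B$ that contains the features of $\psi$ in $B$. Refine
the $Y$-colour of each row by the restriction of its vector to $X$. Every
$X$-type of $\tab$ occurs infinitely often in both tables. A $d$-ball of
$\tab'$ misses an end of its chain. Replacing the vector of that end by the
vector of the other end changes neither the ball nor the $Y$-type, and gives
an $X$-type of $\tab$. So every $d$-ball of either table occurs in infinitely
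many chains of both.

Let $\Xi$ consist of $\Xi_0$, $X$, the $m_i$ and the atoms $\acc(x)$. By
$(*)$, points that are $0$-similar for the refined colouring agree on $\Xi$.
The two copies of $(s,c)$ are $d$-similar, and $\psi$ has depth at most $d$
over $\Xi$. By Lemma~\ref{lem:local}, $\psi$ is true at $(s,c)$ in $\tab'$.
The table $\tab'$ does not depend on $\psi$, so it yields a model of
$\Delta'\cup\{\neg\delta'\}$. This contradicts the soundness of the
schema.\qed
\end{proof}

\subsection{Complexity Results}

The first bound shows that no effective finitary calculus can replace
$\wplc^\omega$, even for premises generated by a program.

\begin{theorem}\label{th:pi}
Deciding $\Sigma\models\phi$, given $\phi$ and an index of a recursively
enumerable set $\Sigma$, is $\Pi^1_1$-complete. Hardness holds for
$\phi=\bot$ and decidable sets of white box formulas of modal depth one.
\end{theorem}
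\begin{proof}
By Theorem~\ref{th:complete}, $\Sigma\models\phi$ if and only if every
superset of $\Sigma$ closed under $\wplc^\omega$ contains $\phi$. This is a
$\Pi^1_1$ condition.

For hardness we use the $\Pi^1_1$-completeness of well-foundedness for
nonempty recursive trees $T\subseteq\mathbb N^{<\omega}$ \cite{Rogers}. Split
$\atm$ into two infinite lists $m_0,m_1,\ldots$ and $q_0,q_1,\ldots$. Let
$\Sigma$ consist of
\begin{gather*}
\dI(m_n\wedge\acc),\qquad \dI(m_n\wedge\neg\acc),\qquad
\bI(m_n\to\neg m_j)\quad(n\neq j),\\
\neg\textstyle\bigwedge_{n\le h}\dI(m_n\wedge q_{i_n})\qquad
\text{for }(i_0,\ldots,i_h)\notin T.
\end{gather*}
In a model, the two witnesses for $m_n$ are different inputs that agree on
all $m_j$. One of them therefore contains some $q_{i_n}$, and
$(i_n)_{n\in\mathbb N}$ is an infinite branch of $T$. Conversely, such a
branch gives a model with the inputs $\{m_n\}$ and $\{m_n,q_{i_n}\}$ and one
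classifier, which accepts exactly the latter. So $\Sigma\models\bot$ if and
only if $T$ is well-founded.\qed
\end{proof}

That proof places the difficulty in the description of $\Sigma$. With a black
box, one feature schema is enough for undecidability, because classifiers can
encode functions between inputs. We state the encoding in a form that also
serves Section~4.

\begin{definition}[Specifications]
Fix unary function symbols $g_1,\ldots,g_r$, with $r\ge1$, and unary
predicate symbols $U_1,\ldots,U_h$. A term has the form
$g_{i_n}\cdots g_{i_1}x$ with $n\ge0$. A set term is built from terms and
$\emptyset$ by $\cup$, $\cap$ and $\setminus$. A guard is a Boolean
combination of expressions $U_j(u)$ with $u$ a term, possibly $\top$. A
specification is a finite set of conditions of the forms
\[
\beta,\qquad \beta\to\alpha=\alpha',\qquad g_i\text{ is constant},
\]
where $\beta$ is a guard and $\alpha,\alpha'$ are set terms. A solution on a
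nonempty family of sets $D$ consists of functions $g_i:D\to D$ and subsets
$U_j\subseteq D$ that satisfy the conditions for all $x\in D$.
\end{definition}

Given a specification, reserve a set
$M=\{o,m_1,\ldots,m_r,n_1,\ldots,n_h\}$ of distinct features, and from now on
let $B=\atm\setminus M$. Put $\Dom=\bigwedge_{q\in M}\neg q$ and
$\Out=\dI(\acc\wedge o)$, and define the paths
\[
\gamma_i=\F\ (\acc\wedge\neg\Out)?\ \ \I\ (\acc\wedge m_i)?\ \
\F\ (\acc\wedge\Out)?\ \ \I\ (\acc\wedge\Dom)?.
\]
For a term $u=g_{i_n}\cdots g_{i_1}x$, let
$\gamma_u=\gamma_{i_1}\cdots\gamma_{i_n}$. Translate a guard $\beta$ into
$\beta^*$ by replacing $U_j(u)$ with
$\Diamond_{\gamma_u}\dF(\acc\wedge\dI(\acc\wedge n_j))$. Translate a set term
$\alpha$ into $\alpha^p$ by replacing each term $u$ with
$\Diamond_{\gamma_u}p$, the set $\emptyset$ with $\bot$, and the set
operations with the corresponding connectives. The \emph{schema of the
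specification} is the conjunction $\theta(p)$ of $\dI\Dom$ and the following
formulas:
\begin{align*}
&\bI\big(\Dom\to(\Diamond_{\gamma_i}\top\wedge
   (\Diamond_{\gamma_i}p\to\Box_{\gamma_i}p))\big)
   &&\text{for each }i,\\
&\bI(\Dom\to\beta^*)&&\text{for each condition }\beta,\\
&\bI\big((\Dom\wedge\beta^*)\to(\alpha^p\leftrightarrow\alpha'^{\,p})\big)
   &&\text{for each }\beta\to\alpha=\alpha',\\
&\dI(\Dom\wedge\Diamond_{\gamma_i}p)\to\bI(\Dom\to\Diamond_{\gamma_i}p)
   &&\text{for each constant }g_i.
\end{align*}

\begin{lemma}\label{lem:spec}
Let $\theta$ be the schema of a specification.
\begin{enumerate}
\item[\textup{(i)}] A model of $\theta^\forall$ with input set $S$ gives a
solution on $D=S\cap2^B$.
\item[\textup{(ii)}] A solution on $D\subseteq2^B$ gives a model of
$\theta^\forall$ with input set $\{x\cup X:x\in D,\ X\subseteq M\}$.
\end{enumerate}
In both cases, a point with input $x\in D$ has $\gamma_i$-successors, and all
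of them have the input $g_i(x)$. The lemma also holds when $\atm\supseteq M$
is finite.
\end{lemma}
\begin{proof}
(i) The set $D$ is nonempty because of $\dI\Dom$. Since $\gamma_i$ starts
with $\F$, the $\gamma_i$-successors of a point depend only on its input. For
$x\in D$ they exist, satisfy $\Dom$, and agree on every feature. So they
share one input $g_i(x)\in D$. Let $U_j$ be the set of $x\in D$ at which
$\dF(\acc\wedge\dI(\acc\wedge n_j))$ holds. By induction, at input $x\in D$
the formula $\beta^*$ holds exactly when $\beta(x)$ does, and $\alpha^p$
holds exactly when $p\in\alpha(x)$. The remaining conjuncts therefore express
the conditions.

(ii) Take the $\{0,1\}$-valued classifiers whose sets of accepted inputs are
\begin{align*}
&\{x,\ x\cup\{m_i\}\}&&(x\in D,\ i\le r),\\
&\{x\cup\{m_i\},\ g_i(x),\ x\cup\{o\}\}&&(x\in D,\ i\le r),\\
&\{x,\ x\cup\{n_j\}\}&&(x\in U_j,\ j\le h).
\end{align*}
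Exactly those of the second kind satisfy $\Out$. From $x\in D$, the first
half of $\gamma_i$ thus leads exactly to the input $x\cup\{m_i\}$, and the
second half exactly to $g_i(x)$. The formula
$\dF(\acc\wedge\dI(\acc\wedge n_j))$ holds at $x$ if and only if $x\in U_j$.
So the translations have the same meaning as in (i), and all conjuncts are
true.\qed
\end{proof}

\begin{theorem}\label{th:schema}
For every feature schema $\theta$, the set of formulas that $\wplc$ derives
from $\theta^\forall$ is decidable, and $\{\phi:\theta^\forall\models\phi\}$
is recursively enumerable. For one fixed schema $\theta_0$, the latter set is
$\Sigma^0_1$-complete, and hence undecidable.
\end{theorem}
\begin{proof}
Let $Y$ be a nonempty finite set that contains the features of $\theta$ and
$\phi$. Replacing all other features by one member of $Y$ preserves the
theorems of $\wplc$. So $\phi$ is derivable from $\theta^\forall$ if and only
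if $\bigwedge_{q\in Y}\theta(q)\to\phi$ is a theorem, which is decidable.

Next, use first-order logic with sorts for rows, columns and features, and
with distinct constants for the members of $Y$. State that there are
infinitely many features, that every point has exactly one label, that rows
with the same features are equal, and that some point satisfies $\neg\phi$
and $\forall p\,\theta(p)$. In a countable model of this recursive theory,
the feature sort can be identified with $\atm$ so as to respect the
constants. Hence $\theta^\forall\models\phi$ if and only if the theory is
inconsistent. This is a recursively enumerable condition.

Let $\theta_0$ be the schema of the single condition $g_1g_2x=g_2g_1x$. Given
a finite set of Wang tiles, identify the tiles with features in $B$. Let
$\psi$ say, under $\bI(\Dom\to\cdot)$, that exactly one tile is true, that
every $\gamma_1$-successor carries a tile that matches it on the right, and
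that every $\gamma_2$-successor carries a tile that matches it above.

Suppose that $\theta_0^\forall\cup\{\psi\}$ has a model. By
Lemma~\ref{lem:spec} we get commuting functions $g_1,g_2$ on $D$. Fix
$x\in D$ and place the tile of $g_1^ig_2^jx$ at $(i,j)$. This tiles
$\mathbb N^2$. Conversely, given a tiling, represent $(i,j)$ by the set that
consists of its tile and a feature of $B$ used nowhere else. Let $g_1,g_2$ be
the two shifts and apply Lemma~\ref{lem:spec}(ii). So
$\theta_0^\forall\models\neg\psi$ if and only if no tiling exists. That
problem is $\Sigma^0_1$-complete \cite{Berger}.\qed
\end{proof}

This also limits the finite-variable case. For each fixed finite set of
features, satisfiability is decidable in polynomial time
\cite[Theorem~6]{LL22}. Reasoning from a schema uniformly in the number of
features is another matter.

\begin{corollary}
Consider the formulas $\phi$ such that $\theta_0^\forall\models\phi$ for
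every finite choice of $\atm$ that contains the features of $\theta_0$ and
$\phi$. They do not form a recursively enumerable set.
\end{corollary}
\begin{proof}
If $D$ is finite, there are $a$ and $b\ge1$ with $g_i^{a+b}=g_i^a$ for
$i=1,2$. The tiles of $g_1^{a+i}g_2^{a+j}x$ then tile a torus. Conversely, a
tiling of a torus gives a model with finitely many features, as above. So
$\neg\psi$ is in the set if and only if the tiles tile no torus. Tiling some
torus is recursively enumerable and undecidable \cite{GK}, so its complement
is not recursively enumerable.\qed
\end{proof}

\section{Application to Total Classifiers}

Call an MCM \emph{full} if $S=2^{\atm}$. Its classifiers assign an output to
every feature vector, as those in the running example of \cite{LL22} do on
their four features. We show that Theorem~\ref{th:complete} has no
counterpart for full MCMs with infinitely many features.

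\subsection{Axiomatics}

Single formulas and white boxes cause no new difficulty. Let $\mathit{Full}$
be the set of all formulas $\dI\cn{X}{Y}$.

\begin{proposition}\label{prop:full}
It is decidable whether a formula has a full model. For white box premises
and conclusions, $\wplc$ extended by $\Funct$ and the axioms $\mathit{Full}$
is sound and strongly complete relative to full MCMs.
\end{proposition}
\begin{proof}
Let $Y$ be the set of features of $\phi$. A full model of $\phi$ satisfies
$\phi\wedge\bigwedge_{X\subseteq Y}\dI\cn{X}{Y}$. Conversely, let $(S,\Phi)$
be a model of this conjunction. Choose a map $h:2^{\atm}\to S$ that is the
identity on $S$ and preserves the features in $Y$. The classifiers $f\circ h$
with $f\in\Phi$ form a full model of $\phi$. Satisfiability in MCMs is
decidable \cite[Theorem~7]{LL22}, so the first claim follows.

Soundness in the second claim is clear. By Remark~\ref{rem:white}, it remains
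to make full a model of $\Sigma\cup\mathit{Full}$ with one classifier $f$,
where $\Sigma$ consists of white box formulas. Its input set is dense in the
Cantor space $2^{\atm}$, and $\val$ is finite. So each missing vector lies in
the closure of some $f^{-1}(x)$; give it the output $x$. For any finite set
of features, each new input agrees with an old one on these features and on
the output. Hence white box formulas keep their truth values at the old
inputs.\qed
\end{proof}

\begin{theorem}\label{th:nocalc}
No countable calculus is sound and strongly complete for $\lang$ relative to
full MCMs, even if its rules have infinitely many premises.
\end{theorem}
\begin{proof}
For a countable calculus, being closed under the rules is a Borel property of
subsets of $\lang$. So the sets from which it derives $\bot$ form a
coanalytic subset of $2^{\lang}$. The ill-founded trees on $\mathbb N$ do not
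form a coanalytic set \cite[Section~27.A]{Kechris}. By recoding, the same
holds for trees of strictly increasing sequences. It therefore suffices to
map such trees $T$ continuously to sets $\Sigma_T$ that have a full model
exactly when $T$ is well-founded.

Let $\theta$ be the schema of the conditions $g_2x=\emptyset$ and
$U_1(g_1x)\wedge\neg U_1(g_2x)$. In a solution on $2^B$, all values of $g_1$
are nonempty. Conversely, every such $g_1$ extends to a solution. List $B$ as
$b_0,b_1,\ldots$. Let $\Sigma_T$ consist of $\theta^\forall$ and, for each
$(i_0,\ldots,i_n)\in T$, the formula
\[
\bI\big((\Dom\wedge\Diamond_{\gamma_1}b_n)\to
\neg\cn{\{b_{i_0},\ldots,b_{i_n}\}}{\{b_0,b_1,\ldots,b_{i_n}\}}\big).
\]
Whether a formula belongs to $\Sigma_T$ depends on at most one possible node
of $T$, so the map is continuous.

By Lemma~\ref{lem:spec}, $\Sigma_T$ has a full model if and only if for every
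$x\subseteq B$ there is an $n$ such that no node of $T$ lists the indices of
the first $n+1$ members of $x$. Indeed, any $n$ with $b_n\in g_1(x)$ has this
property, and given such an $n$ we may put $g_1(x)=\{b_n\}$. For finite $x$,
such an $n$ always exists. For infinite $x$, it exists unless the indices of
$x$ form a branch of $T$.\qed
\end{proof}

Table~\ref{tab:summary} collects the results on strong completeness.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & White box & Black box\\ \hline
All MCMs & $\Funct$ & $\Funct$ and $\Ident$; no $\wplc_d$ suffices\\ \hline
Full MCMs & $\Funct$ and $\mathit{Full}$ & no countable calculus suffices\\ \hline
\end{tabular}
\smallskip
\caption{Additions to $\wplc$ that give strong completeness}
\label{tab:summary}
\end{table}

\subsection{An Example Equivalent to the Continuum Hypothesis}

Over all MCMs, satisfiability of a feature schema is an arithmetical
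statement, by Theorem~\ref{th:schema}. Over full MCMs it can depend on the
size of the continuum.

\begin{theorem}\label{th:ch}
There is a feature schema $\theta_{\mathrm{CH}}$ such that
$\theta_{\mathrm{CH}}^\forall$ has a full model if and only if
$2^{\aleph_0}=\aleph_1$.
\end{theorem}
\begin{proof}
Take function symbols $\kappa,l,r,g_1,g_2,h_1,h_2,\nu,j,e$ and predicate
symbols $U,V$. Abbreviate $h_1lx$ to $Lx$ and $h_2rx$ to $Rx$. Let
$\theta_{\mathrm{CH}}$ be the schema of the following specification:
\begin{align}
&\kappa\text{ is constant},\qquad lx=x\cap\kappa x,\qquad
  rx=x\setminus\kappa x,\label{c1}\\
&g_1x\setminus\kappa x=\emptyset,\qquad g_2x\cap\kappa x=\emptyset,\qquad
  h_1g_1x=x,\qquad h_2g_2x=x,\label{c2}\\
&U(x)\to\nu Lx=\nu Rx,\qquad \neg U(x)\to\nu Lx\cap\nu Rx=\emptyset,\label{c3}\\
&V(x)\to jx=g_1Lx\cup g_2\nu x,\qquad V(x)\to ejx=Rx,\label{c4}\\
&\neg V(x)\to jx=g_1Rx\cup g_2\nu x,\qquad \neg V(x)\to ejx=Lx.\label{c5}
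\end{align}
By Lemma~\ref{lem:spec}, there is a full model if and only if there is a
solution on $D=2^B$. Here $B$ is countably infinite, so $|D|=2^{\aleph_0}$.

Suppose that there is a solution. For $a,b\in D$ put
$\langle a,b\rangle=g_1a\cup g_2b$. This belongs to $D$ because $D=2^B$. By
\eqref{c1} and \eqref{c2}, $L\langle a,b\rangle=a$ and
$R\langle a,b\rangle=b$. So \eqref{c3} says that any two values of $\nu$ are
equal or disjoint. They are subsets of the countable set $B$, and hence there
are only countably many of them. Therefore each set
\[
C(a)=\{e\langle a,\nu x\rangle:x\in D\}
\]
is countable. Conditions \eqref{c4} and \eqref{c5}, applied to
$x=\langle a,b\rangle$, give
\[
b\in C(a)\quad\text{or}\quad a\in C(b)\qquad\text{for all }a,b\in D.
\]
We finish by Sierpi\'nski's argument. Choose $X\subseteq D$ of size
$\aleph_1$. If $|D|>\aleph_1$, there is a $b\in D$ outside
$\bigcup_{a\in X}C(a)$. Then $X\subseteq C(b)$, which is impossible. Hence
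$2^{\aleph_0}=\aleph_1$.

Conversely, suppose that $2^{\aleph_0}=\aleph_1$, and let $\preceq$
well-order $D$ in type $\omega_1$. Choose $K\subseteq B$ such that $K$ and
$B\setminus K$ are infinite. Put $\kappa x=K$ and define $l,r$ by \eqref{c1}.
Choose bijections $g_1:D\to2^K$ and $g_2:D\to2^{B\setminus K}$, and let
$h_1,h_2$ extend their inverses. Then \eqref{c2} holds, and
$\langle\cdot,\cdot\rangle$ is a bijection from $D^2$ to $D$.

For each $a$, the set $\{b:b\preceq a\}$ is nonempty and countable. We can
thus define $e$ so that $q\mapsto e\langle a,\{q\}\rangle$ maps $B$ onto this
set. Let $V(x)$ hold exactly when $Rx\preceq Lx$. If $V(x)$ holds, choose a
singleton $\nu x$ with $e\langle Lx,\nu x\rangle=Rx$, and put
$jx=\langle Lx,\nu x\rangle$. Otherwise do the same with $L$ and $R$
exchanged. This gives \eqref{c4} and \eqref{c5}. Finally, let $U(x)$ hold
exactly when $\nu Lx=\nu Rx$. Different singletons are disjoint, so
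\eqref{c3} holds.\qed
\end{proof}

The proof takes place in ZFC. The independence theorems of G\"odel and Cohen
\cite{Jech} therefore give the following.

\begin{corollary}
If ZFC is consistent, it neither proves nor refutes that
$\theta_{\mathrm{CH}}^\forall$ has a full model.
\end{corollary}

\section{Dynamic Extension}

Liu and Lorini also study operators $[\phi]$, which discard the classifiers
that falsify $\phi$ at some input. Their logic $\mathsf{D}$-$\wplc$ is sound
for MCMs, and its reduction axioms make each dynamic formula $\phi$ provably
equivalent to a formula $\mathit{red}(\phi)\in\lang$ \cite{LL22}.

\begin{corollary}
The theorems of $\mathsf{D}$-$\wplc$, modus ponens and the rules of
Table~\ref{tab:rules} form a sound and strongly complete calculus for the
dynamic language, relative to the class of all MCMs.
\end{corollary}
\begin{proof}
Soundness is inherited from the components. If $\Sigma\models\phi$, then
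$\mathit{red}(\Sigma)\models\mathit{red}(\phi)$. From $\Sigma$ we derive
$\mathit{red}(\Sigma)$, then $\mathit{red}(\phi)$ by
Theorem~\ref{th:complete}, and then $\phi$.\qed
\end{proof}

\section{Conclusion}

With infinitely many features, functionality can be ignored as long as the
premises leave infinitely many features unused. In general it requires
infinitary rules. For black boxes, schemata with finitely many metavariables
must moreover have unbounded modal depth, and the two rules given here are
enough. For black boxes defined on all feature vectors, no countable calculus
is enough, and a single feature schema can express the continuum hypothesis.

Two questions remain open. The first is to characterize the feature schemata
from which $\wplc$ already derives every consequence. The second is whether
Theorem~\ref{th:complete} extends to the multi-agent semantics proposed in
\cite{LL22}.

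\end{document}
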